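\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathcal{I}}

\title{Which Consensus Functions Can Be Computed Privately? A Characterization for Monotone Analytic Functions on Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a strongly connected digraph, the average of the initial values can be computed exactly while protecting every node that has a neighbour outside the honest-but-curious coalition. We determine which other functions allow this. The results cover all real-analytic functions on a box with positive partial derivatives, and all protocols that converge exactly, against adversaries with unlimited computing power. Call a group of nodes separable if its inputs affect the function through a single number. Consider a hereditary family of coalitions, none of which disconnects the network. We prove that the statistical leakage beyond the output can be made arbitrarily small if and only if every partition of the nodes into two coalitions of the family has a separable side. Otherwise every protocol has leakage at least $1/2$. For scalar inputs we obtain a zero-one law. Either some protocol almost surely protects every node with a legitimate neighbour, or there are two links such that every protocol almost surely reveals the inputs on one of them to the other nodes, up to a countable list. A test on second derivatives decides between the two cases. In particular, on any network with at least four nodes that is not a star, the only symmetric means in this class for which one legitimate neighbour suffices are the averages $h^{-1}(\frac1N\sum_i h(x_i))$.
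\end{abstract}

\section{INTRODUCTION}
In a consensus problem, the nodes of a network must agree on a function of their initial values. The standard example is the average, which the push-sum algorithm computes on directed graphs \cite{kempe}. Distributed algorithms are also available for nonlinear means and for more general functions \cite{bauso,cortes}. The messages of these algorithms may disclose the initial values.

For the average, this problem is well understood. Exact convergence can be combined with privacy by correlated noise \cite{mo}, modular masks \cite{gupta,gao} or state decomposition \cite{wang}. Chen et al.\ \cite{chen} brought state decomposition to strongly connected digraphs. Their algorithm protects a node against any honest-but-curious coalition that misses at least one of its neighbours. They left other types of consensus problems for future work.

These methods rely on additivity. Consider the mean $\sum_i x_i^2/\sum_i x_i$, and suppose that all nodes collude except two neighbours $i$ and $j$. The output leaves a whole curve of candidates for $(x_i,x_j)$. Summing the numerator and the denominator privately, however, reveals $x_i+x_j$ and $x_i^2+x_j^2$, which leaves only two. We ask when such a loss is a defect of the method and when it is forced by the function.

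The closest work on networks is that of Yu et al.\ \cite{yu}, who bound the leakage of the maximum, the median and related statistics when all links are tapped. General results come from secure computation on finite domains. Every function can be computed privately if no two coalitions cover all parties \cite{bgw,hirt,maurer}. Beyond that regime, characterizations are known for Boolean outputs \cite{ck}, ternary outputs \cite{kreitz}, two parties \cite{kush} and public broadcast \cite{kmr}. Beimel \cite{beimel} studied a single curious party in incomplete networks. The usual impossibility proof partitions the parties into two groups. On finite domains this method is incomplete \cite{ci}, and the possible collusion thresholds form a nontrivial hierarchy \cite{cgk}. For real-valued consensus, three difficulties arise:
\begin{enumerate}
\item \textbf{Unrestricted protocols:} A lower bound must cover nonlinear, randomized iterations that exchange real numbers forever.
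\item \textbf{Coalitions that cover the network:} General secure computation is then unavailable, and one protocol must resist all the coalitions at once.
\item \textbf{Weakness of the guarantee:} The guarantee in \cite{chen} only keeps an input undetermined. To rule it out, it is not enough to show that some information leaks.
\end{enumerate}

We resolve these difficulties for real-analytic functions on a box with positive partial derivatives. Our contributions are the following.
\begin{enumerate}
\item For every strongly connected digraph and every hereditary family of coalitions that do not disconnect it, we characterize the functions that can be computed exactly with arbitrarily small leakage (\textbf{Theorem~\ref{th:main}}). Partitions into two groups are the only obstruction. A coalition that disconnects the network always learns more than the output (Lemma~\ref{lem:sep}).
\item For scalar inputs, we characterize when one legitimate neighbour suffices, in a probabilistic, infinite-horizon version of the guarantee in \cite{chen} (\textbf{Theorem~\ref{th:nb}}). This weak guarantee is achievable exactly when arbitrarily small leakage is achievable against all coalitions that do not disconnect the network.
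\item For scalar inputs and $N\ge4$ nodes, we give the answer in closed form for networks without a cut vertex, for coalitions of bounded size that cannot disconnect the network, and for symmetric means (\textbf{Theorem~\ref{th:form}}). The second case is a real-valued counterpart of the zero-one law of Chor and Kushilevitz \cite{ck}.
\end{enumerate}
These are feasibility results. Our protocol uses knowledge of the network, and we do not claim that it is efficient.

\textit{Notations:} Subscripts on $f$ denote partial derivatives. We write $\Z_q$ for the integers modulo $q$, and ``a.s.'' for ``almost surely''. Distances between probability laws are in total variation. Two laws are \emph{equivalent} if they have the same null sets. Two sets \emph{overlap} if they intersect and neither contains the other. A set \emph{splits} two disjoint sets if it contains one and is disjoint from the other.

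\section{PRELIMINARIES}
\subsection{Network Model}
Let $G=(\V,\mathcal E)$ be a strongly connected digraph with $N\ge2$ nodes, and let $\Gamma$ be its underlying undirected graph. The edges of $\Gamma$ are called \emph{links}, and their endpoints are \emph{neighbours}. A set of nodes is \emph{connected} if it is nonempty and induces a connected subgraph of $\Gamma$. A \emph{bond} is a partition of $\V$ into two connected sets. Any two disjoint connected sets extend to a bond, by repeatedly attaching an unassigned node to a set that it neighbours.

The input is a vector $x\in[0,1]^n$. Each coordinate belongs to one node, and each node owns at least one coordinate. We identify a set $S$ of nodes with the set of its coordinates and write $x_S$ for its inputs. The inputs are \emph{scalar} if $n=N$.

A protocol for a function $f$ may depend on $G$ and $f$. The nodes have independent private random seeds. In each round, every node sends a message along each outgoing edge and produces an estimate. Messages may be real vectors and are seen only by their sender and receiver. Messages and estimates are arbitrary Borel functions of the node's input, its seed and the messages it has received. The protocol is \emph{exact} if, for every $x$, all estimates converge a.s.\ to $f(x)$.

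\subsection{Consensus Functions}
The following assumption holds throughout.
\begin{assumption}\label{as}
The function $f$ is real-analytic on a neighbourhood of $[0,1]^n$, and $f_i>0$ for every coordinate $i$.
\end{assumption}
Rescaling and reflecting coordinates extends this to any box on which no partial derivative vanishes.

\begin{definition}
A set $R$ of coordinates is \emph{separable} if $\partial_k(f_i/f_j)\equiv0$ for all $i,j\in R$ and $k\notin R$.
\end{definition}

This is Leontief's condition \cite{leontief}. It holds if and only if the order that $f$ induces on the values of $x_R$ does not depend on the other coordinates. In that case $x_R$ affects $f$ only through the number
\[
z_R(x)=f(x_R,0).
\]
The equivalence is global because a continuous function that is strictly increasing in each variable has connected level sets in a cube. Indeed, the broken line from the corner $\mathbf 0$ through a point $p$ to the corner $\mathbf 1$ meets a level set exactly once, and the meeting point is continuous in $p$. Hence two functions as in Assumption~\ref{as} with parallel gradients have the same level sets.

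We use the following classical description of the separable sets.

\begin{lemma}[Gorman \cite{gorman}, Debreu \cite{debreu}]\label{lem:tree}
There is a rooted tree whose vertices are separable sets. Its root is the set of all coordinates, its leaves are the singletons, and the children of a vertex partition it into at least two parts. Some vertices are marked \emph{additive}, so that the following hold.
\begin{enumerate}
\item Every nonempty separable set is a vertex or a union of children of an additive vertex. In particular, it overlaps no vertex.
\item If $S$ has children $R_1,\dots,R_m$, then $z_S=F_S(z_{R_1},\dots,z_{R_m})$. If $S$ is additive, then
\[
z_S=\psi_S\Big(\sum_{j=1}^m h_{R_j}(z_{R_j})\Big).
\]
The functions $F_S$, $\psi_S$ and $h_{R_j}$ are continuous and strictly increasing in each argument.
\end{enumerate}
\end{lemma}

\subsection{Privacy Leakage}
A coalition is a set $A\subsetneq\V$ of honest-but-curious nodes. The nodes in $L=\V\setminus A$ are \emph{legitimate}. The \emph{view} $\I_A(x)$ consists of the inputs and seeds of $A$ and all messages that $A$ receives during the infinite run.

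A coalition is \emph{nonseparating} if its legitimate set is connected. A family of nonseparating coalitions is \emph{hereditary} if it contains every nonseparating subset of each of its members.

\begin{definition}
A protocol is \emph{$\varepsilon$-private} against $A$ if the laws of $\I_A(x)$ and $\I_A(x')$ are within distance $\varepsilon$ whenever
\begin{equation}\label{eq:fibre}
x_A=x'_A\quad\text{and}\quad f(x)=f(x').
\end{equation}
It is \emph{strongly} $\varepsilon$-private if these laws are also equivalent. The function $f$ is \emph{privately computable} against a family $\F$ if, for every $\varepsilon>0$, some exact protocol is $\varepsilon$-private against all members of $\F$.
\end{definition}

Given random variables $X$ and $Y$, we say that $X$ is \emph{listed by} $Y$ on the event that $X$ is an atom of its conditional law given $Y$. These atoms form a countable list, determined by $Y$, which then contains the exact value of $X$. If $Y$ is a function of $Y'$, then a.s.\ $X$ is listed by $Y'$ whenever it is listed by $Y$, since countably many points of conditional mass zero have total mass zero.

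\begin{definition}\label{df:exp}
Let the inputs be scalar and uniform on $[0,1]^N$. A legitimate node $i$ is \emph{exposed} to $A$ on the event that $x_i$ is listed by $\I_A$.
\end{definition}

Chen et al.\ \cite{chen} require an unbounded set of candidates at every finite time, and they count asymptotic recovery as a breach. Definition~\ref{df:exp} adapts this to bounded inputs and to the whole run. The next lemma connects our two notions.

\begin{lemma}\label{lem:list}
Let the input be random, and let $X$ be a function of it whose conditional law given $(x_A,f(x))$ has no atoms. If the protocol is $\varepsilon$-private against $A$, then $X$ is listed by $\I_A$ with probability at most $\varepsilon$. Under strong privacy this probability is zero.
\end{lemma}
\begin{proof}
Let $x'$ be a conditionally independent copy of $x$ given $(x_A,f(x))$. The list computed from a run on $x'$ is countable and conditionally independent of $X(x)$, so it contains $X(x)$ with probability zero. Thus, for almost every $(x,x')$, the set of views whose list contains $X(x)$ is null under $x'$. By \eqref{eq:fibre}, it has probability at most $\varepsilon$ under $x$, and it is null if the two laws are equivalent.
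\end{proof}

\section{PRIVACY-PRESERVING ALGORITHM}
In this section, $\F$ is a family of nonseparating coalitions, not necessarily hereditary, with the following property.
\begin{quote}
(S) Any two disjoint legitimate sets of members of $\F$ are split by a separable set.
\end{quote}
We evaluate $f$ along the tree of Lemma~\ref{lem:tree}, decomposing every intermediate value into one share per node. Each nonlinear step is protected only against coalitions that could not deduce its arguments from their own inputs and the output. Property (S) ensures that no two of these cover the network.

\subsection{Secure Channels and Shared Values}
Let $q$ be prime. We first recall the modular masking of \cite{gupta,gao}. Node $i$ holds $a_i\in\Z_q$ and sends an independent uniform mask along each outgoing edge. It then floods the value $b_i$ obtained from $a_i$ by adding the received masks and subtracting the sent ones. All nodes learn $\sum_i b_i=\sum_i a_i$.

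Suppose $L$ is connected, and fix all masks except one on each link of a spanning tree of $L$. The remaining masks correspond bijectively to the vectors $(b_i)_{i\in L}$ with the prescribed sum. Hence the law of the view of $A$ depends only on $(a_i)_{i\in A}$ and $\sum_{i\in L}a_i$.

To send a value $m$ from any node $i$ to any node $j$, run this procedure with $a_i=m$, with $a_j$ uniform and with all other values zero. Node $j$ subtracts $a_j$ from the sum. If $i,j\in L$, the view of $A$ is independent of $m$. Otherwise $A$ would know $m$ over a secure channel too, and the whole exchange can be generated from $m$. We may therefore assume secure channels between all pairs of nodes.

A \emph{sharing} of a value in $\Z_q$ is a list of $N$ shares, one per node, whose sum is that value. To \emph{refresh} it, each node divides its share into $N$ uniformly random pieces with the same sum and gives one piece to each node. Each node then adds up its pieces. The pieces sent from $L$ to $A$ are uniform and independent of the past. Given the past and the view of $A$, the new shares of $L$ are uniform subject to their sum.

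The next lemma is a special case of the completeness theorem for passive adversaries.

\begin{lemma}[Hirt and Maurer \cite{hirt,maurer}]\label{lem:hm}
Let $\mathcal B$ be a family of coalitions, no two of which cover $\V$, and let $\phi:\Z_q^m\to\Z_q$. Over secure channels, there is a finite protocol that turns sharings of $a_1,\dots,a_m$ into a uniformly random sharing of $\phi(a_1,\dots,a_m)$. For each $A\in\mathcal B$, the law of its view depends only on its own input shares.
\end{lemma}

\subsection{The Algorithm}
Lemma~\ref{lem:tree} gives a circuit for $f$. An additive vertex $S$ contributes the gates $h_{R_j}$, a sum gate and the gate $\psi_S$. Any other internal vertex contributes the gate $F_S$. We call all gates other than sums \emph{nonlinear}.

Each wire $w$ carries a value $y_w(x)$ that is a strictly increasing function of $z_{R_w}(x)$ for a vertex $R_w$, its \emph{support}. The output of $h_R$ has support $R$. The outputs of the other gates at $S$ have support $S$.

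A wire is \emph{fixed} for a legitimate set $L$ if $R_w\cap L=\emptyset$ or $L\subseteq R_w$. For such a wire, \eqref{eq:fibre} implies
\begin{equation}\label{eq:fixed}
y_w(x)=y_w(x').
\end{equation}
In the first case $x$ and $x'$ agree on $R_w$. In the second they agree outside $R_w$, and separability applies. The output wire is always fixed.

For a nonlinear gate $\gamma$, let $\F_\gamma$ consist of those $A\in\F$ for which some input wire of $\gamma$ is not fixed for $\V\setminus A$.

\begin{lemma}\label{lem:q2}
No two members of $\F_\gamma$ cover $\V$.
\end{lemma}
\begin{proof}
Suppose that two members have disjoint legitimate sets $L$ and $L'$. By (S), we may assume $L\subseteq M$ and $L'\cap M=\emptyset$ for a separable set $M$. Let $S$ be the support of the output of $\gamma$. It does not overlap $M$.

If $S\subseteq M$, all input wires are fixed for $L'$. If $S\cap M=\emptyset$, they are all fixed for $L$. Finally, let $M\subsetneq S$. If $\gamma$ is $h_S$ or $\psi_S$, its input has support $S\supseteq L$. If $\gamma=F_S$, then $S$ is not additive, so $M$ lies in one child of $S$ and is disjoint from the others. In both cases all input wires are fixed for $L$. Each case contradicts the definition of $\F_\gamma$.
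\end{proof}

Rounding errors can leak information. As in secure approximation \cite{feig}, we hide them with noise. The noise on each wire must dominate all errors made below it.

Fix $\delta\in(0,1)$ and let $W$ be the number of wires. Extend each nonlinear gate to all real arguments by clamping them to its domain. Choose widths $\sigma_w>0$ and tolerances $\tau_w=\delta\sigma_w/W$, working from the output towards the inputs. The output wire has width $\delta/(N+1)$. For a gate with output $w$, choose the widths of its inputs $w'$ so small that errors of at most $(N+1)\sigma_{w'}$ change its value by at most $\tau_w/2$. Uniform continuity makes this possible.

Put $\lambda=\min_w\tau_w$. Choose an odd prime $q$ with
\[
\lambda(q-1)/2>\max_{w,x}\big(|y_w(x)|+(N+1)\sigma_w\big).
\]
A residue modulo $q$ represents $\lambda$ times its representative of least absolute value. A \emph{noise term} for $w$ is, with probability $1-\delta/(NW)$, a uniform integer of absolute value at most $\sigma_w/\lambda$. Otherwise it is uniform on $\Z_q$. It is \emph{small} if it represents a number of absolute value at most $\sigma_w$.

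\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1} Private Evaluation of $f$
\smallskip\hrule\smallskip
\noindent Fix $\varepsilon\in(0,1)$. For $k=1,2,\dots$, run the following stage with $\delta=\varepsilon2^{-k-2}$ and fresh randomness.

\noindent\textbf{Step 1.} Form a sharing of each wire, in order of evaluation.
\begin{enumerate}
\item At a leaf, the owner takes $y_w(x)$, rounded to the nearest multiple of $\lambda$, as its share. The other shares are zero.
\item At a sum gate, each node adds its shares.
\item At a nonlinear gate $\gamma$, refresh the inputs. Apply Lemma~\ref{lem:hm} to the rounded gate function with $\mathcal B=\F_\gamma$.
\end{enumerate}
In each case, every node then adds an independent noise term for the new wire to its share.

\noindent\textbf{Step 2.} Refresh the output wire and publish its shares. Every node takes the number represented by their sum as its estimate.
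\smallskip\hrule\medskip

\subsection{Convergence Analysis}
\begin{theorem}\label{th:conv}
Under (S), Algorithm~1 is exact.
\end{theorem}
\begin{proof}
The algorithm is well defined by Lemma~\ref{lem:q2}. By induction along the circuit, the following holds as long as all noise terms are small. Wire $w$ is within $\tau_w/2+\lambda/2\le\tau_w$ of $y_w(x)$ before its noise is added, and within $(N+1)\sigma_w$ afterwards. The choice of $q$ excludes wrap-around.

All $NW$ noise terms of a stage are small with probability at least $1-\delta$, and then the estimate has error at most $\delta$. The values of $\delta$ are summable, so the Borel--Cantelli lemma gives the result.
\end{proof}

\subsection{Privacy Analysis}
\begin{theorem}\label{th:priv}
Under (S), Algorithm~1 is strongly $\varepsilon$-private against every $A\in\F$.
\end{theorem}
\begin{proof}
Fix $A$, a legitimate node $\ell$, inputs $x,x'$ satisfying \eqref{eq:fibre}, and one stage. Let $\Theta$ consist of the noise terms of all nodes other than $\ell$, together with the values of all fixed wires after their noise is added.

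(1) \emph{The view can be generated from $x_A$ and $\Theta$.} Condition on all noise terms, so that every wire value is deterministic. We follow the view of $A$ step by step. Local operations involve no messages, and in a refresh $A$ receives uniform pieces from $L$. At a nonlinear gate with $A\in\F_\gamma$, the law of the new part of the view depends only on the shares of $A$.

At any other nonlinear gate, all input wires are fixed. After the refresh, the shares of $L$ are uniform subject to sums determined by $\Theta$ and the shares of $A$. Hence the law of the new part of the view is determined by $\Theta$ and the earlier view. The same holds in Step~2.

(2) \emph{The laws of $\Theta$ under $x$ and $x'$ have the same support.} The noise of $\ell$ takes every value in $\Z_q$ with positive probability. It can therefore give each wire any value, whatever happened earlier. So both laws have full support.

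(3) \emph{These laws are within distance $4\delta$.} Couple the two runs wire by wire. Use the same noise terms, except for those of $\ell$ on fixed wires. For these, use a maximal coupling of the resulting wire values.

Suppose that all earlier noise terms are small in both runs. By \eqref{eq:fixed} and the proof of Theorem~\ref{th:conv}, the two values of a fixed wire $w$ differ by at most $2\tau_w$ before noise is added. The coupling then fails at $w$ with probability at most
\[
\frac{2\tau_w/\lambda}{2\lfloor\sigma_w/\lambda\rfloor+1}\le\frac{2\tau_w}{\sigma_w}=\frac{2\delta}{W}.
\]
The probability that some noise term in either run is not small is at most $2\delta$. The total is at most $4\delta$.

Thus the views in stage $k$ have equivalent laws at distance at most $\varepsilon2^{-k}$. For a fixed input the stages are independent, so the complete views are within distance $\varepsilon$. Kakutani's theorem \cite{kakutani} implies that products of pairwise equivalent laws with summable distances are equivalent. This completes the proof.
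\end{proof}

\section{LIMITS OF EXACT PROTOCOLS}
\subsection{Messages Across a Cut}
Partition $\V$ into nonempty sets $S$ and $S'$. Let $U$ and $U'$ denote the inputs and seeds on the two sides, and let $T$ be the sequence of all messages between them. Each side can compute $T$ from its view. The next lemma is the standard rectangle property, in the form that we need.

\begin{lemma}\label{lem:cut}
If $U$ and $U'$ are conditionally independent given a random variable $Z$, they are conditionally independent given $(Z,T)$. If they are independent, then any real variable that is a.s.\ a function of $(U,T)$ and also of $(U',T)$ is a.s.\ a function of $T$. For an exact protocol, $f(x)$ is such a variable.
\end{lemma}
\begin{proof}
Order the crossing messages by round. Each is a function of the earlier ones and of either $U$ or $U'$, so conditioning on it preserves conditional independence. Martingale convergence extends this to all of $T$. A variable as in the second claim is conditionally independent of itself given $T$, and hence conditionally constant. Finally, the estimates on the two sides are functions of $(U,T)$ and $(U',T)$, and they converge to $f(x)$.
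\end{proof}

\begin{lemma}\label{lem:sep}
If $\V\setminus A$ is disconnected, no exact protocol is $\varepsilon$-private against $A$ for any $\varepsilon<1$.
\end{lemma}
\begin{proof}
Let $S$ be a component of $\V\setminus A$. Then $A$ sees $T$. Take a coordinate $i$ in $S$ and a coordinate $j$ in another component. Let $x_i,x_j$ be independent and uniform, and fix the other inputs. Given $T$, they are independent and $f$ is constant. By strict monotonicity, $x_i$ is determined by $T$. Its law given $(x_A,f(x))$ has no atoms, so Lemma~\ref{lem:list} applies.
\end{proof}

\begin{remark}
For scalar inputs, the same argument with $S=\{i\}$ shows that a node with no legitimate neighbour is a.s.\ exposed under every exact protocol. Compare \cite[Theorem~3]{chen}.
\end{remark}

\subsection{Two Sides That Depend on Each Other}
We now show that two mutually dependent sides cannot both keep a continuum of candidates. The first case of the proof uses mixed second derivatives, in the spirit of Abelson \cite{abelson}. In the second case, the level sets do contain products of curves, but no protocol can converge to such a product. That case is related in spirit to the result of Saari and Simon \cite{saari} that effective price mechanisms need derivative information.

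\begin{theorem}\label{th:key}
Let $u,v$ be independent and uniform on open rectangles $O,O'\subset\mathbb R^2$. Suppose that $x_S$ is a function of $u$, that $x_{S'}$ is a function of $v$, and that $f(x)=g(u,v)$, where $g$ is analytic and $g_{u_1}g_{v_1}\neq0$ on $O\times O'$. Put
\[
\rho=g_{u_2}/g_{u_1},\qquad \rho'=g_{v_2}/g_{v_1}.
\]
If $\nabla_v\rho\not\equiv0$ and $\nabla_u\rho'\not\equiv0$, then under every exact protocol, a.s.\ $u$ or $v$ is listed by $T$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:cut}, the law of $(u,v)$ given $T$ is a product $\mu\otimes\nu$ under which $g$ is constant. Let $\xi=(-g_{u_2},g_{u_1})^\top$ and $\zeta=(-g_{v_2},g_{v_1})^\top$, and define
\begin{equation}\label{eq:Delta}
\Delta=\xi^\top[g_{u_iv_j}]\,\zeta
=g_{u_1}^2\,(\rho_{v_2}g_{v_1}-\rho_{v_1}g_{v_2}).
\end{equation}

\emph{Case I: $\Delta\not\equiv0$.} By analyticity, $\Delta(u,v)\ne0$ a.s. Also, a.s.\ $u$ and $v$ lie in the supports of $\mu$ and $\nu$, and by continuity $g$ is constant on the product of these supports. Suppose that neither point is isolated in its support, and take other support points $u^m\to u$ and $v^m\to v$. Then
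\begin{align*}
0&=g(u^m,v^m)-g(u^m,v)-g(u,v^m)+g(u,v)\\
 &=(u^m-u)^\top\big([g_{u_iv_j}(u,v)]+o(1)\big)(v^m-v).
\end{align*}
Since $g(u^m,v)=g(u,v)=g(u,v^m)$, the directions of $u^m-u$ and $v^m-v$ tend, up to sign, to those of $\xi$ and $\zeta$. Hence $\Delta(u,v)=0$, a contradiction. An isolated point of a support is an atom, so this case is proved.

\emph{Case II: $\Delta\equiv0$.} At almost every point $(u^0,v^0)$, both $\nabla_v\rho$ and $\nabla_u\rho'$ are nonzero. We work near such a point.

(1) \emph{A normal form.} Solve $g(u,v)=c$ as $v_1=H(u,v_2,c)$. Then $H_{u_1}\neq0$ and
\[
H_{u_2}/H_{u_1}=\rho\big(u,(H,v_2)\big).
\]
As $H_{v_2}=-g_{v_2}/g_{v_1}$, \eqref{eq:Delta} shows that this ratio does not depend on $v_2$. Put $a(u,c)=H(u,v_2^0,c)$. The gradients of $H$ and $a$ in $u$ are parallel, so locally $H=K(a(u,c),v_2,c)$, where $K$ has nonzero derivative in its first argument. Solving for that argument gives an analytic function $b$ with
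\begin{equation}\label{eq:normal}
g(u,v)=c\iff a(u,c)=b(v,c).
\end{equation}

Differentiating $a(u,g)=b(v,g)$ gives
\[
\nabla_ua=(b_c-a_c)\nabla_ug,\qquad \nabla_vb=(a_c-b_c)\nabla_vg.
\]
Since $a_{u_1}\ne0$, we get $a_c\neq b_c$ and $b_{v_1}\ne0$. We also get $\rho=(a_{u_2}/a_{u_1})(u,g(u,v))$. As $\nabla_v\rho\neq0$, it follows that
\[
a_{u_1}a_{u_2c}-a_{u_2}a_{u_1c}\neq0.
\]
Thus $(u,c)\mapsto(a,a_c,c)$ is locally injective. By the same argument, so is $(v,c)\mapsto(b,b_c,c)$.

Choose open rectangles $B\ni u^0$ and $B'\ni v^0$ and an interval $J\supseteq g(B\times B')$. Take them so small that \eqref{eq:normal} and both injectivity statements hold on them, and that $a_{u_1}$, $b_{v_1}$ and $a_c-b_c$ are bounded away from zero. Let $P$ be the law of the run conditioned on $(u,v)\in B\times B'$. The two sides are still independent under $P$. By Lemma~\ref{lem:cut}, $T$ determines $c=g(u,v)$, and therefore also
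\[
s=a(u,c)=b(v,c).
\]

(2) \emph{A change of measure.} Use $(c,s,u_2,v_2)$ as coordinates on $B\times B'$. We recover $u_1$ from $a(u,c)=s$ and $v_1$ from $b(v,c)=s$. Implicit differentiation shows that the density of the new coordinates is proportional to
\begin{equation}\label{eq:density}
\frac{\mathbf 1_B(u)}{|a_{u_1}(u,c)|}\cdot\frac{\mathbf 1_{B'}(v)}{|b_{v_1}(v,c)|}\cdot|a_c(u,c)-b_c(v,c)|
\end{equation}
for $c\in J$. Here an indicator is zero if the corresponding equation has no solution in its rectangle. For fixed $(c,s)$, the first factor depends only on $u_2$ and the second only on $v_2$.

Define a law $Q$ by $dQ/dP\propto|a_c-b_c|^{-1}$. This removes the last factor of \eqref{eq:density} and leaves the seeds independent of the inputs. So under $Q$ the two sides are conditionally independent given $(c,s)$. The pair $(c,s)$ is a function of $T$ under $Q$ too, because $Q$ and $P$ are equivalent. By Lemma~\ref{lem:cut}, $u$ and $v$ are conditionally independent given $T$ under both laws.

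(3) \emph{Factorization.} By Bayes' rule, for almost every $T$, the density of one conditional law with respect to the other is proportional to $|a_c(u,c)-b_c(v,c)|$. The density between two equivalent product laws is a product. Since $a_c-b_c$ has constant sign, it is therefore a function of $u$ times a function of $v$, almost everywhere under the conditional law.

Let $\alpha,\alpha'$ be conditionally independent samples of $a_c(u,c)$, and let $\beta,\beta'$ be such samples of $b_c(v,c)$. The factorization gives, a.s.,
\begin{align*}
0&=(\alpha-\beta)(\alpha'-\beta')-(\alpha-\beta')(\alpha'-\beta)\\
 &=(\alpha-\alpha')(\beta-\beta').
\end{align*}
The last two factors are conditionally independent, so $a_c$ or $b_c$ is conditionally constant. So are $c$ and $a=b=s$. By the injectivity in step~(1), one of $\mu(\cdot\mid B)$ and $\nu(\cdot\mid B')$ is a point mass.

Hence, a.s.\ on $B\times B'$, either $u$ is an atom of $\mu$ or $v$ is an atom of $\nu$. Countably many such boxes cover almost all of $O\times O'$.
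\end{proof}

\section{CHARACTERIZATION OF PRIVATE CONSENSUS}
\subsection{Hereditary Families of Coalitions}
\begin{theorem}\label{th:main}
Let $G$ be strongly connected, let $f$ satisfy Assumption~\ref{as}, and let $\F$ be a hereditary family of nonseparating coalitions.
\begin{enumerate}
\item Suppose that every bond with both sides in $\F$ has a separable side. Then, for every $\varepsilon>0$, some exact protocol is strongly $\varepsilon$-private against all members of $\F$.
\item Otherwise, for $\varepsilon<1/2$, no exact protocol is $\varepsilon$-private against all members of $\F$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Let $L,L'$ be disjoint legitimate sets of members of $\F$. Extend them to a bond with sides $S\supseteq L$ and $S'\supseteq L'$. The coalitions $S\subseteq\V\setminus L'$ and $S'\subseteq\V\setminus L$ are nonseparating, so both belong to $\F$. One of them is separable, and it splits $L$ and $L'$. Thus (S) holds, and Theorems~\ref{th:conv} and~\ref{th:priv} apply.

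(2) Let $S,S'\in\F$ form a bond with no separable side. Take directions $d_1,d_2$ supported on $S$ and $e_1,e_2$ supported on $S'$. With subscripts denoting directional derivatives at $p\in(0,1)^n$, consider
\[
f_{d_1}f_{e_1}\,(f_{d_1}f_{d_2e_1}-f_{d_2}f_{d_1e_1})\,(f_{e_1}f_{e_2d_1}-f_{e_2}f_{e_1d_1}).
\]
Each factor is analytic in $(p,d_1,d_2,e_1,e_2)$. None is identically zero, because neither side is separable. So the product is nonzero for some choice of these parameters. For that choice, $d_1,d_2$ are linearly independent, and so are $e_1,e_2$.

The input
\[
x=p+u_1d_1+u_2d_2+v_1e_1+v_2e_2,
\]
with $u,v$ uniform on small squares around zero, satisfies the hypotheses of Theorem~\ref{th:key}. One of the two variables, say $u$, is therefore listed by $T$ with probability at least $1/2$. The coalition $S'$ knows $T$. Since $(u_2,v,f(x))$ has a density, the law of $u$ given $(x_{S'},f(x))$ has no atoms. Lemma~\ref{lem:list} gives $\varepsilon\ge1/2$.
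\end{proof}

Together with Lemma~\ref{lem:sep}, this decides private computability against every family of coalitions that is closed under taking subsets.

\subsection{One Legitimate Neighbour}
From now on the inputs are scalar. A link $\{i,j\}$ \emph{depends on} a node $k\notin\{i,j\}$ if $\partial_k(f_i/f_j)\not\equiv0$. Two disjoint links are \emph{mutually dependent} if each depends on an endpoint of the other.

\begin{theorem}\label{th:nb}
Let $G$ be strongly connected, and let $f$ satisfy Assumption~\ref{as} with scalar inputs. The following are equivalent.
\begin{enumerate}
\item[(a)] There is an exact protocol under which, for every coalition, a.s.\ no legitimate node with a legitimate neighbour is exposed.
\item[(b)] No two disjoint links are mutually dependent.
\item[(c)] Every bond has a separable side.
\item[(d)] The function $f$ is privately computable against all nonseparating coalitions.
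\end{enumerate}
Moreover, if $e$ and $e'$ are mutually dependent, then under every exact protocol, a.s.\ both endpoints of $e$ are exposed to $\V\setminus e$ or both endpoints of $e'$ are exposed to $\V\setminus e'$.
\end{theorem}
\begin{proof}
We begin with the last claim, which shows that (a) implies (b). Let $y$ be the vector of inputs outside $e\cup e'$. By analyticity and Fubini's theorem, both dependences persist for almost every fixed $y$. Apply Theorem~\ref{th:key} with $S=e$, $u=x_e$ and $v=x_{e'}$. Then a.s.\ $x_e$ or $x_{e'}$ is listed by $(T,y)$. The coalition $\V\setminus e$ is one side of the cut, and $\V\setminus e'$ contains the other side. So both know $(T,y)$, and the claim follows.

Assume (b), and put $\omega_{ik}=f_{ik}/(f_if_k)=\omega_{ki}$. Then
\[
\partial_k\log(f_i/f_j)=f_k\,(\omega_{ik}-\omega_{jk}),
\]
so $\{i,j\}$ depends on $k$ exactly when $\omega_{ik}\not\equiv\omega_{jk}$. Suppose that it does, and let $\{k,l\}$ be a link disjoint from $\{i,j\}$. By (b), this link depends on neither $i$ nor $j$. Hence
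\[
\omega_{il}\equiv\omega_{ik}\not\equiv\omega_{jk}\equiv\omega_{jl},
\]
and $\{i,j\}$ depends on $l$ too.

Now suppose that a bond $S,S'$ has no separable side. For some $k\in S'$, the functions $\omega_{ik}$ with $i\in S$ are not all equal. As $S$ is connected, some link in $S$ depends on $k$. As $S'$ is connected, that link depends on every node of $S'$. In the same way, some link in $S'$ depends on every node of $S$. These two links contradict (b). So (b) implies (c).

Theorem~\ref{th:main} shows that (c) and (d) are equivalent. Finally, assume (c) and use the strongly private protocol of that theorem. Let $i,j$ be legitimate neighbours. The coalition is contained in the nonseparating coalition $A=\V\setminus\{i,j\}$. The law of $x_i$ given $(x_A,f(x))$ has no atoms. By Lemma~\ref{lem:list}, node $i$ is a.s.\ not exposed to $A$, and hence not to any subset of $A$. This proves (a).
\end{proof}

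\subsection{Closed Forms}
Call $f$ a \emph{sum with a leader} if, for some node $\ell$,
\begin{equation}\label{eq:leader}
f(x)=F\Big(x_\ell,\ \sum_{i\ne\ell}h_i(x_i)\Big),
\end{equation}
where $F$ and the $h_i$ are continuous and strictly increasing in each argument.

\begin{theorem}\label{th:form}
In the setting of Theorem~\ref{th:nb}, let $N\ge4$.
\begin{enumerate}
\item If $\Gamma$ has no cut vertex, then (a)--(d) hold if and only if $f$ is a sum with a leader.
\item Let $t<N$ be an integer such that every coalition of at most $t$ nodes is nonseparating. If $t<N/2$, then $f$ is privately computable against these coalitions. If $t\ge N/2$, this holds if and only if $f$ is a sum with a leader.
\item Suppose that $\Gamma$ is not a star, $f$ is symmetric, and $f(a,\dots,a)=a$ for all $a$. Then (a)--(d) hold if and only if
\[
f(x)=h^{-1}\Big(\frac1N\sum_{i=1}^Nh(x_i)\Big)
\]
for a continuous, strictly increasing function $h$.
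\end{enumerate}
\end{theorem}
\begin{proof}
Under \eqref{eq:leader}, every set that avoids $\ell$ is separable, so every bond has a separable side. The means in part~3 have the form \eqref{eq:leader}. If $t<N/2$, no bond has two sides of size at most $t$. This proves all the sufficiency claims. For necessity, recall that a connected graph with at least four nodes has two disjoint links unless it is a star.

(1) By (c), any two disjoint links are split by a separable set. Suppose that a vertex $S$ of the tree in Lemma~\ref{lem:tree} satisfies $2\le|S|\le N-2$. No single node meets all links leaving $S$, since it would be a cut vertex. By K\H{o}nig's theorem, two disjoint links leave $S$. A set that splits them overlaps $S$, which contradicts Lemma~\ref{lem:tree}.

All vertices of the tree therefore have size $1$, $N-1$ or $N$. Let $S$ be the lowest internal vertex. Its children are singletons, and it is either the root or one of the root's two children. If $S$ were not additive, no separable set would have size between $2$ and $N-2$, and two disjoint links could not be split. So $S$ is additive, which gives \eqref{eq:leader}.

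(2) Let $t\geq N/2$. Any two disjoint pairs of nodes extend to a partition with sides of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. Both sides have at most $t$ nodes, so they form a bond. By Theorem~\ref{th:main}, one side is separable, and it splits the two pairs. The argument of part~1 now applies with the complete graph in place of $\Gamma$.

(3) By (b), $f_i/f_j$ does not depend on $x_k$ for some distinct $i,j,k$. By symmetry this holds for all distinct $i,j,k$, and $f_i/f_j=r(x_i,x_j)$ for a single positive function $r$. Evaluating $f_1/f_2=(f_1/f_3)/(f_2/f_3)$ at $x_3=0$ gives $r(a,b)=r(a,0)/r(b,0)$.

Put $h(a)=\int_0^ar(s,0)\,ds$. The gradients of $f$ and $\sum_ih(x_i)$ are parallel, so the two functions have the same level sets. Evaluating $f$ at the diagonal point of each level set gives the formula.
\end{proof}

\section{EXAMPLES}
Table~\ref{tab} applies Theorem~\ref{th:nb} to four nodes with inputs in $[1,2]$. The networks are a bidirectional star, the bidirectional path $1,2,3,4$, and the directed ring $1\to2\to3\to4\to1$.

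\begin{table}[h]
\centering
\caption{Does one legitimate neighbour suffice?}
\label{tab}
\begin{tabular}{c|ccc}
function & star & path & ring\\\hline
any power mean & \checkmark & \checkmark & \checkmark\\
$x_1+x_2x_3x_4$ & \checkmark & \checkmark & \checkmark\\
$(x_1+x_2)(x_3+x_4)$ & \checkmark & \checkmark & $\times$\\
$\sum_ix_i^2/\sum_ix_i$ & \checkmark & $\times$ & $\times$
\end{tabular}
\end{table}

A star has no two disjoint links, so condition (b) always holds there. The first two functions are sums with a leader. For the third, $f_1/f_2=1$, which settles the path. On the ring, the links $\{2,3\}$ and $\{4,1\}$ are mutually dependent.

For the last function, $f_i/f_j=(2x_i-f)/(2x_j-f)$ depends on every other input. Any two disjoint links are thus mutually dependent. Every exact protocol exposes the endpoints of at least one of them, so the loss described in the introduction is forced by the function.

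This function also shows that the constant $1/2$ in Theorem~\ref{th:main} is best possible. On the path, the family of all nonseparating coalitions satisfies (S) once either $\{1,2\}$ or $\{3,4\}$ is removed. One node can flood a fair coin that selects which to remove. Algorithm~1 is then $(1/2+\varepsilon)$-private against the whole family.

\section{CONCLUSION AND FUTURE WORK}
For real-analytic functions with positive partial derivatives on a box, exact private consensus against a hereditary family of nonseparating coalitions is governed by separability across bonds. For scalar inputs, the same condition decides whether one legitimate neighbour is enough. Among symmetric means in this class, on networks with at least four nodes other than stars, that guarantee holds only for the average, up to a change of scale.

We have not determined when the leakage can be exactly zero, or the least communication that privacy requires. Our characterization also does not cover vector-valued outputs, non-analytic functions or functions with vanishing partial derivatives.

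\end{document}
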